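\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\bs}{\boldsymbol}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp smoothing factors of Braess-Sarazin-type smoothers\\ for linear elasticity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Braess-Sarazin relaxation for the marker and cell discretization of linear elasticity by local Fourier analysis, with standard coarsening. For three two-dimensional stencils, He and Li obtained the smoothing factors $3/5$, $1/3$ and $7/25$, assuming an exact Schur complement solve. We optimize over all stencils of radius $r$, in any dimension $d\ge2$. When the displacement components share one stencil, the best factor on a box of $(2r+1)^d$ points is at least $1/T_{r+1}(2)$, where $T_n$ is the Chebyshev polynomial, and it is asymptotic to this bound as $r\to\infty$ with $d$ fixed. We also find the exact optimum for diamond-shaped stencils of every radius, and for the 27-point stencil in three dimensions. These factors are independent of the Lam\'e constants and are attained without solving a Schur complement system. Finally, in two dimensions and with an exact Schur solve, giving each component its own nine-point stencil yields the factor $7/47\approx0.149$ for all positive Lam\'e constants. No common nine-point stencil achieves this.
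\end{abstract}

\section{Introduction}

This paper concerns multigrid smoothers for the equations of linear elasticity in $d\ge2$ dimensions,
\begin{equation}\label{eq:elasticity}
-\epsilon\Delta\bs u-(\lambda+\epsilon)\nabla(\nabla\cdot\bs u)=\bs f,
\end{equation}
with displacement $\bs u$, body force $\bs f$ and Lam\'e constants $\lambda,\epsilon>0$. Nearly incompressible materials correspond to large $\lambda/\epsilon$. To treat them without locking, one sets $p=\lambda\nabla\cdot\bs u$ and $\tau=(\lambda+\epsilon)/\lambda$ and discretizes the symmetric system
\begin{equation}\label{eq:mixed}
-\epsilon\Delta\bs u-\tau\nabla p=\bs f,\qquad \tau\nabla\cdot\bs u-\frac{\tau}{\lambda}p=0 ,
\end{equation}
for instance by the marker and cell (MAC) scheme \cite{RS}.

Braess-Sarazin relaxation (BSR) \cite{BS,Zu} replaces the Laplacian in \eqref{eq:mixed} by an operator whose inverse is cheap to apply. He and Li \cite{HL} used local Fourier analysis (LFA) to study three choices for $d=2$: the Jacobi stencil, and the nine-point mass and Vanka stencils of \cite{GH}. Their main theorem gives the optimally damped smoothing factors $3/5$, $1/3$ and $7/25$ for all Lam\'e constants. It assumes that a Schur complement system is solved exactly in each step, and inexact solves are tested numerically. For the Stokes equations, inexact BSR is known to retain the factor $3/5$ with the Jacobi stencil \cite{HM}, and was observed numerically to retain $1/3$ with the mass stencil \cite{He}.

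Better stencils are known for the scalar Laplacian, under the name of sparse approximate inverse smoothers \cite{TW}. The best five-point stencil has factor $9/41$ \cite{BHK}. He, Liu and Wang \cite{HLW} proved that the best symmetric nine-point stencil has factor $(9+8\sqrt{10})/215\approx0.1595$, and that the best seven-point stencil in three dimensions has factor $25/73$. They left the 27-point stencil to numerical optimization. These values transfer to BSR through the eigenvalue formula of \cite{HL}, so we regard them as the benchmarks. Wider stencils can be built from Chebyshev polynomials in the Laplacian, see \cite{BHRZ}, but we know of no result that identifies the best factor for a general radius.

Our contribution is the following, where $T_n$ is the Chebyshev polynomial of degree $n$.
\begin{itemize}
\item If all components use the same stencil, supported in a box of $(2r+1)^d$ points, the best smoothing factor is
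\[
\frac{1+o(1)}{T_{r+1}(2)}=(2+o(1))\,(2-\sqrt3)^{r+1}\qquad(r\to\infty,\ d\text{ fixed}).
\]
Neither the rate nor the constant depends on $d$. This is our main result. The upper bound is an existence proof.
\item For a common diamond-shaped stencil, the best factor is $1/T_{r+1}\big(\frac{2d+1}{2d-1}\big)$ for all $r$ and $d$. We also identify an optimal common $3^d$-point stencil for every $d$. For $d=3$ its factor is $0.1970\ldots$.
\item The factors above, and the three factors of \cite{HL}, are attained for all $\lambda,\epsilon>0$ when the Schur complement is replaced by an explicit multiple of the identity.
\item For $d=2$ and exact Schur solves, an explicit pair of nine-point stencils has factor $7/47\approx0.1489$ for all $\lambda,\epsilon>0$. This improves on both $7/25$ and $0.1595$ with the same sparsity pattern.
\end{itemize}
All of these are statements about LFA smoothing factors, so they refer to constant coefficients, an infinite uniform grid and standard coarsening.

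Section \ref{sec:disc} describes the discretization and the smoothers. Section \ref{sec:LFA} contains the analysis, which ends with the main theorem. Section \ref{sec:values} compares the resulting values, and Section \ref{sec:concl} concludes.

\section{Discretization and relaxation}\label{sec:disc}

On a grid of meshsize $h$, the MAC scheme stores $p$ at cell centers, and the $k$-th component of $\bs u$ at the centers of the faces normal to the $k$-th axis. Let $A=-\Delta_h$ be the $(2d+1)$-point Laplacian, acting on each component, and let $(\partial_k)_{h/2}$ be the two-point central difference. Then \eqref{eq:mixed} becomes
\begin{equation}\label{eq:system}
\mathcal L\begin{pmatrix}\bs u_h\\ p_h\end{pmatrix}
=\begin{pmatrix}\epsilon A&B^T\\ B&-C\end{pmatrix}\begin{pmatrix}\bs u_h\\ p_h\end{pmatrix}
=\begin{pmatrix}\bs f_h\\0\end{pmatrix},\qquad
B=\tau\big((\partial_1)_{h/2},\dots,(\partial_d)_{h/2}\big),\quad C=\frac\tau\lambda .
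\end{equation}

\subsection{Braess-Sarazin relaxation}

Let $D^{-1}$ be a sparse approximation of $A^{-1}$. Given the residual $(r_{\bs u},r_p)$ of \eqref{eq:system}, one relaxation step computes
\begin{equation}\label{eq:step}
\delta_p=H\big(\epsilon^{-1}BD^{-1}r_{\bs u}-r_p\big),\qquad
\delta_{\bs u}=\epsilon^{-1}D^{-1}(r_{\bs u}-B^T\delta_p),
\end{equation}
and adds $\omega(\delta_{\bs u},\delta_p)$ to the iterate. Here $\omega>0$, and $H$ is a translation-invariant linear operator. We write $\mathcal S$ for the error operator of this step. Two choices of $H$ will be used.

\medskip
{\bf Exact BSR:} Take $H=(C+\epsilon^{-1}BD^{-1}B^T)^{-1}$, as in \cite{HL}. Then
\[
\mathcal S=I-\omega\mathcal M^{-1}\mathcal L,\qquad
\mathcal M=\begin{pmatrix}\epsilon D&B^T\\ B&-C\end{pmatrix}.
\]

{\bf Schur-free BSR:} Take $H=(\tau/\lambda+\tau^2/\epsilon)^{-1}I$. A step then consists of stencil applications only. Constant approximations of the Schur complement are familiar from preconditioning on staggered grids, see for example \cite{Cai}.

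\medskip
We also distinguish two kinds of $D^{-1}$.

\medskip
{\bf Common stencils:} Take $D^{-1}=\diag(M,\dots,M)$ with a real stencil $M=[m_{\bs\kappa}]$. We call $M$ a \emph{box stencil} of radius $r$ if it is supported in $\{\|\bs\kappa\|_\infty\le r\}$, and a \emph{diamond stencil} of radius $r$ if it is supported in $\{\|\bs\kappa\|_1\le r\}$. The three schemes of \cite{HL} use common box stencils with $r\le1$.

{\bf Componentwise BSR (C-BSR):} For $d=2$, take exact BSR with $D^{-1}=\diag(M_u,M_v)$, where
\begin{equation}\label{eq:MuMv}
M_u=\frac{5h^2}{3456}\begin{bmatrix}13&38&13\\42&172&42\\13&38&13\end{bmatrix},\qquad
M_v=\frac{5h^2}{3456}\begin{bmatrix}13&42&13\\38&172&38\\13&42&13\end{bmatrix}.
\end{equation}
The first coordinate runs horizontally.

\section{Smoothing analysis}\label{sec:LFA}

We use the standard LFA framework \cite{TOS}. The symbol of a stencil $M=[m_{\bs\kappa}]$ is $\widetilde M(\bs\theta)=\sum m_{\bs\kappa}e^{\ii\bs\theta\cdot\bs\kappa}$. The high frequencies for standard coarsening are
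$T^{\rm H}=\{\bs\theta\in[-\pi,\pi]^d:\|\bs\theta\|_\infty\ge\pi/2\}$.

\begin{definition}
The smoothing factor of $\mathcal S$ is $\mu_{\rm loc}=\sup_{\bs\theta\in T^{\rm H}}\rho(\widetilde{\mathcal S}(\bs\theta))$, where $\rho$ is the spectral radius. We write $\mu_\Box(d,r)$ for the infimum of $\mu_{\rm loc}$ over all $\omega$, all $H$ and all common box stencils of radius $r$. We define $\mu_\Diamond(d,r)$ in the same way for diamond stencils.
\end{definition}

Put $x_k=\cos\theta_k$ and $\bs 1=(1,\dots,1)$, and let
\[
\chi(x)=\sum_{k=1}^d(1-x_k),\qquad K=\{x\in[-1,1]^d:\min_kx_k\le0\},\qquad \gamma=1+\frac\lambda\epsilon>1 .
\]
The set $T^{\rm H}$ corresponds to $K$, on which $1\le\chi\le2d$. We write $\|\cdot\|_K$ for the maximum norm on $K$. For $\bs\theta\ne0$,
\[
\widetilde A=\frac{2\chi}{h^2},\qquad \widetilde B=\ii\tau\widetilde A^{1/2}\bs s^T,\qquad s_k=\sqrt{2/\chi}\,\sin\frac{\theta_k}2 .
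\]
Thus $\bs s$ is a real unit vector and $s_k^2=(1-x_k)/\chi$.

\subsection{Reduction to an approximation problem}

The first lemma extends the determinant computation of \cite{HL} to matrix-valued $\widetilde D$.

\begin{lemma}\label{lem:pencil}
Let $\bs\theta\neq0$, and suppose that $N=\widetilde D/\widetilde A$ is Hermitian positive definite. The eigenvalues of $\widetilde{\mathcal M}^{-1}\widetilde{\mathcal L}$ are $1$ and the eigenvalues of $(N+\gamma\bs s\bs s^T)^{-1}(I+\gamma\bs s\bs s^T)$.
\end{lemma}

\begin{proof}
We have $\widetilde B^*\widetilde B/C=\epsilon\gamma\widetilde A\,\bs s\bs s^T$. Eliminating the pressure gives
\[
\det(\widetilde{\mathcal L}-\sigma\widetilde{\mathcal M})=(\sigma-1)\,C\,(\epsilon\widetilde A)^d\det\big(I+\gamma\bs s\bs s^T-\sigma(N+\gamma\bs s\bs s^T)\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:reduction}
Let $M$ be a common stencil, let $\bs\theta\ne0$, and put $t=\widetilde M\widetilde A$. For every $H$ and $\omega$, the number $1-\omega t$ is an eigenvalue of $\widetilde{\mathcal S}$. If $0<t<2$ and $\omega=1$, then $\rho(\widetilde{\mathcal S})=|1-t|$ for both exact and Schur-free BSR, for all $\lambda,\epsilon>0$.
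\end{theorem}

\begin{proof}
For an error $(\bs u,0)$ with $\bs s^T\bs u=0$, \eqref{eq:step} gives $\delta_p=0$ and $\delta_{\bs u}=t\bs u$. So $\widetilde{\mathcal S}$ acts as $1-\omega t$ on a space of dimension $d-1\geq1$.

Now let $\omega=1$ and $e=1-t\in(-1,1)$. For exact BSR, Lemma \ref{lem:pencil} with $N=t^{-1}I$ shows that the other two eigenvalues of $\widetilde{\mathcal S}$ are $0$ and
\[
1-\frac{1+\gamma}{t^{-1}+\gamma}=\frac{e}{1+\gamma t}.
\]

For Schur-free BSR, the errors $(\bs u,p)$ with $\bs u$ parallel to $\bs s$ form an invariant plane. On it we use the coordinates $\xi=\widetilde B\bs u$ and $\zeta=\tau^2p/\epsilon$. Then $\epsilon^{-1}\widetilde B\widetilde Mr_{\bs u}=t(\xi+\zeta)$ and $r_p=\xi-\zeta/\gamma$. With $a=\gamma/(1+\gamma)$, \eqref{eq:step} becomes
\[
\delta_\zeta=a\big(t(\xi+\zeta)-\xi+\zeta/\gamma\big)=\zeta-ae(\xi+\zeta),\qquad \delta_\xi=t(\xi+\zeta-\delta_\zeta).
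\]
The new error is therefore
\[
\begin{pmatrix}\xi-\delta_\xi\\ \zeta-\delta_\zeta\end{pmatrix}
=e\begin{pmatrix}1-at&-at\\ a&a\end{pmatrix}\begin{pmatrix}\xi\\ \zeta\end{pmatrix}.
\]
The matrix multiplying $e$ has determinant $a\in(0,1)$ and trace $1+ae\in(0,1+a)$. Hence both of its eigenvalues lie in the open unit disc.
\end{proof}

For example, multiply the Jacobi, mass and Vanka stencils by their weights $4/5$, $3/4$ and $24/25$ from \cite{HL}. Schur-free BSR with $\omega=1$ then has the factors $3/5$, $1/3$ and $7/25$.

Averaging $M$ over the $2^d$ coordinate reflections does not increase $\max_{T^{\rm H}}|1-\omega\widetilde M\widetilde A|$. The symbols of the averaged stencils are exactly the functions $\frac{h^2}{2}q(x)$, where $q$ is a real polynomial. It has degree at most $r$ in each variable for box stencils, and total degree at most $r$ for diamond stencils. Call these polynomial spaces $\mathbb Q_r$ and $\mathbb P_r$. A small positive constant $q$ already gives $\|1-\chi q\|_K<1$, so Theorem \ref{thm:reduction} implies
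\begin{equation}\label{eq:minimax}
\mu_\Box(d,r)=\min_{q\in\mathbb Q_r}\|1-\chi q\|_K,\qquad
\mu_\Diamond(d,r)=\min_{q\in\mathbb P_r}\|1-\chi q\|_K .
\end{equation}
Both values are attained by exact and by Schur-free BSR with $\omega=1$.

\begin{lemma}\label{lem:lines}
For all $d\ge2$ and $r\ge0$, we have $\mu_\Diamond(d,r)=1/T_{r+1}\big(\frac{2d+1}{2d-1}\big)$ and $\mu_\Box(d,r)\ge1/T_{r+1}(2)$.
\end{lemma}

\begin{proof}
Recall Chebyshev's inequality: a real polynomial $P$ of degree at most $n$ satisfies $|P(z)|\le T_n(z)\max_{[-1,1]}|P|$ for $z>1$.

Let $q\in\mathbb Q_r$. On the line $x=(z,0,1,\dots,1)$ we have $\chi=2-z$. There $1-\chi q$ has degree at most $r+1$ in $z$, and equals $1$ at $z=2$. The points with $z\in[-1,1]$ lie in $K$. This proves the second claim.

Let $q\in\mathbb P_r$. The segment from $(0,1,\dots,1)$ to $-\bs1$ lies in $K$ and is parametrized affinely by $\chi\in[1,2d]$. Along it, $1-\chi q$ is a polynomial in $\chi$ of degree at most $r+1$ with value $1$ at $\chi=0$. This gives the lower bound in the first claim. The usual Chebyshev smoother,
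$1-\chi q=T_{r+1}\big(\frac{2d+1-2\chi}{2d-1}\big)/T_{r+1}\big(\frac{2d+1}{2d-1}\big)$, attains it.
\end{proof}

\subsection{Stencils of radius one}

Let $q_*\in\mathbb Q_1$ take the value $3/2$ at $\bs1$, and the value $1/\chi$ at every other vertex of $[-1,1]^d$.

\begin{lemma}\label{lem:compact}
Let $\Lambda_d=\max_K\chi q_*$. Then $\mu_\Box(d,1)=(\Lambda_d-1)/(\Lambda_d+1)$, and the minimum is attained at $q=2q_*/(\Lambda_d+1)$. Moreover,
\[
\Lambda_3=\frac{756647+3169\sqrt{3169}}{627264}\approx1.49067 .
\]
\end{lemma}

\begin{proof}
The set $K$ is the union of the boxes $K_j=\{x\in[-1,1]^d:x_j\le0\}$. The vertices of $K_j$ are of three kinds:
\begin{itemize}
\item[(a)] vertices of the cube other than $\bs 1$;
\item[(b)] the point with $x_j=0$ and all other coordinates equal to $1$;
\item[(c)] midpoints of cube edges that do not contain $\bs 1$.
\end{itemize}
At (a) and (b) we have $q_*=1/\chi$. At (c) we have $q_*\ge1/\chi$, because $1/\chi$ is convex. Multilinear interpolation on $K_j$ has nonnegative weights and reproduces affine functions. Jensen's inequality therefore gives $\chi q_*\ge1$ on $K$, which proves the upper bound.

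Conversely, let $q\in\mathbb Q_1$ with $\|1-\chi q\|_K=\mu<1$. Then $q/(1-\mu)\ge1/\chi=q_*$ at (b) and at every cube vertex other than $\bs1$. By interpolation, $q/(1-\mu)\ge q_*$ at (c), and then on all of $K$. Hence $(1+\mu)/(1-\mu)\ge\Lambda_d$.

For $d=3$,
\[
96q_*=47+19(x_1+x_2+x_3)+11(x_1x_2+x_1x_3+x_2x_3)+7x_1x_2x_3 .
\]
Since $11+7x_k>0$, moving two unequal coordinates towards each other with their sum fixed strictly increases $\chi q_*$. Up to permutation, a maximizer is therefore $(-z,-z,-z)$ or $(0,z,z)$ with $z\in[0,1]$. On the first segment, $32\chi q_*$ has derivative $-8-(1-z)(2+50z-28z^2)<0$, so the maximum lies on the second. There $96\chi q_*=141+20z-43z^2-22z^3$, which is largest at $z=(\sqrt{3169}-43)/66$. Substitution gives $\Lambda_3$.
\end{proof}

For $d=3$, the stencil with symbol $\frac{h^2}{2}q_*$ has center, face, edge and corner entries $\frac{h^2}{1536}(376,76,22,7)$. For $d=2$ we get $16q_*=11+5(x_1+x_2)+3x_1x_2$. This is the stencil of \cite[Theorem 3.1]{HLW}, whose factor is $\mu_\Box(2,1)=(9+8\sqrt{10})/215$.

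C-BSR goes below this value. The reason is that the term $\gamma\bs s\bs s^T$ in Lemma \ref{lem:pencil} makes exact BSR less sensitive to errors of $D$ in the direction $\bs s$, and a common stencil cannot exploit this.

\begin{lemma}\label{lem:CBSR}
For C-BSR and all $\lambda,\epsilon>0$, the eigenvalues of $\widetilde{\mathcal M}^{-1}\widetilde{\mathcal L}$ on $T^{\rm H}$ lie in $[20/27,1]$, and both endpoints occur.
\end{lemma}

\begin{proof}
Put $X=1-x_1$, $Y=1-x_2$ and $\ell=20/27$, so that $\chi=X+Y$. From \eqref{eq:MuMv} we get $N^{-1}=\ell\diag(t_u,t_v)$, where $t_u=\chi m_u$, $t_v=\chi m_v$ and
\[
64m_u=96-34X-32Y+13XY,\qquad 64m_v=96-32X-34Y+13XY .
\]
These bilinear functions are positive at the corners of $[0,2]^2$, hence on the whole square.

\emph{Upper bound.} With $z=(X+Y)/2$ and $y=(X-Y)/2$, we have $64m_v=96-66z+13z^2+2y-13y^2$. Thus
\[
32\,t_v\le z\Big(\frac{1249}{13}-66z+13z^2\Big).
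\]
On $[0,2]$ this cubic is largest at $z=(66-\sqrt{609})/39$, where its value is $43.167\ldots<43.2=32/\ell$. By symmetry the same bound holds for $t_u$. So $N\succeq I$, and by Lemma \ref{lem:pencil} all eigenvalues are at most $1$.

\emph{Lower bound.} We need $\ell N\preceq I+(1-\ell)\gamma\bs s\bs s^T$. Since $(1-\ell)\gamma>1/4$ and $(I+\frac14\bs s\bs s^T)^{-1}=I-\frac15\bs s\bs s^T$, it suffices to prove
\begin{equation}\label{eq:LMI}
\diag(t_u-1,t_v-1)+\tfrac15\bs s\bs s^T\succeq0 .
\end{equation}
By symmetry we may assume $1\le X\le2$. At the ends of this interval,
\[
\begin{array}{c|cc}
&64(t_u-1)&64(t_v-1)\\ \hline
X=1&-2+43Y-19Y^2&Y(43-21Y)\\
X=2&2(2-Y)(3Y-2)&8Y(2-Y)
\end{array}
\]
If $2/3\le Y\le2$, all four entries are nonnegative. The functions $m_u,m_v$ are affine in $X$ and $1/\chi$ is convex. So $t_u,t_v\ge1$ for all $X\in[1,2]$, and \eqref{eq:LMI} holds.

If $0\le Y\le2/3$, we use $\bs s\bs s^T\succeq\diag(\frac23s_1^2,-2s_2^2)$. This reduces \eqref{eq:LMI} to
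\begin{equation}\label{eq:two}
\chi(1-t_u)\le\tfrac2{15}X,\qquad \chi(t_v-1)\ge\tfrac25Y .
\end{equation}
Equivalently, $m_u\ge\frac{13}{15\chi}+\frac{2Y}{15\chi^2}$ and $m_v\ge\frac1\chi+\frac{2Y}{5\chi^2}$. Both right-hand sides are convex in $X$, so it is enough to check \eqref{eq:two} at $X=1$ and $X=2$. At $X=1$ the table gives $\chi(1-t_u)\le\frac5{96}$ and $\chi(t_v-1)\ge\frac{29}{64}Y$. At $X=2$ it gives
\[
\chi(1-t_u)=\frac{(4-Y^2)(2-3Y)}{32}\le\frac14,\qquad \chi(t_v-1)=\frac{Y(4-Y^2)}8\ge\frac49Y .
\]
This proves \eqref{eq:two}.

The eigenvalue $1$ always occurs. At $\bs\theta=(\pi/2,0)$ we have $\bs s=(1,0)^T$ and $t_v=1$, which gives the eigenvalue $\ell$.
\end{proof}

\subsection{Box stencils of large radius}

We now show that the bound $1/T_{r+1}(2)$, which came from a single line, is asymptotically sharp. We need a polynomial $1-\chi q$ that is small on $K$. Any such polynomial equals $1$ on the complex hyperplane
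\[
Z=\{x\in\mathbb C^d:\chi(x)=0\}.
\]
We first locate the finitely many points of $Z$ where this constraint is most restrictive, and solve the problem near each of them. We then join the local solutions and correct the result by solving a $\dbar$-equation. The general tools are classical: plurisubharmonic majorants for polynomials \cite{Si}, and almost analytic extension followed by an $L^2$ correction \cite{Ho,HW}. What is specific to our problem is the weight in Lemma \ref{lem:weight} and the local solutions in Lemma \ref{lem:local}.

Let $g(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $[-1,1]$. It is subharmonic, it is locally H\"older continuous with exponent $1/2$, and $g(z)-\log(1+|z|)$ is bounded. Its level curves are the ellipses $|z-1|+|z+1|=2\cosh g(z)$. Consequently,
\begin{equation}\label{eq:g}
|z|\le\cosh g(z),\qquad|\im z|\le\sinh g(z),\qquad |1-z|\le\re(1-z)+2(\cosh g(z)-1).
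\end{equation}
Bernstein's lemma states that $|P(z)|\le e^{mg(z)}\max_{[-1,1]}|P|$ for every polynomial $P$ of degree at most $m$.

Put $V_0=g(2)=\log(2+\sqrt3)$ and $\alpha=g(2)/g(3)\approx0.747$. Define on $\mathbb C^d$
\[
f(x)=4\prod_{k=1}^d\frac{1+x_k}2-1,\qquad G(x)=\sum_{k=1}^dg(x_k),\qquad V=\max\{G,\ \alpha g(f)+(1-\alpha)G\}.
\]
The function $V$ is plurisubharmonic and locally $\frac12$-H\"older, and $V-\sum_k\log(1+|x_k|)$ is bounded. The polynomial $f$ maps $K$ into $[-1,1]$ and $[-1,1]^d$ into $[-1,3]$. Hence
\begin{equation}\label{eq:Vreal}
V=0\ \text{ on }K,\qquad V\le V_0\ \text{ on }[-1,1]^d .
\end{equation}
For $j\ne l$, let $z^{jl}\in Z$ have entry $2$ in position $j$, entry $0$ in position $l$, and $1$ elsewhere. Let $E$ consist of these points and $\bs1$.

\begin{lemma}\label{lem:weight}
There is $c=c(d)>0$ such that $V(x)\ge V_0+c\min\{1,\dist(x,E)\}$ for all $x\in Z$.
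\end{lemma}

\begin{proof}
The numbers $a_k=(1-\re x_k)/2$ have sum zero. Let $m$ be the sum of the positive ones, and put $a_+=\max_ka_k$ and $a_-=-\min_ka_k$. Then $m/d\le a_\pm\le m$. The function $\cosh-1$ is superadditive on $[0,\infty)$, so \eqref{eq:g} gives
\begin{equation}\label{eq:Glow}
\cosh G\ge1+2m .
\end{equation}
Suppose that $m\le2/3$. We apply $\prod(1+b_k)\ge1+\sum b_k$, valid for numbers $b_k\ge-1$ of one sign, to the factors other than the two extreme ones. This gives
\begin{equation}\label{eq:flow}
\begin{aligned}
1+\cosh g(f)\ge|1+f|&\ge4\prod_k(1-a_k)\\
&\ge4\big(1+m+a_-(m-a_-)\big)\big(1-m+a_+(m-a_+)\big)\ge4(1-m^2).
\end{aligned}
\end{equation}
For $m\le1/2$ it follows that
\[
V\ge\alpha\arcosh(3-4m^2)+(1-\alpha)\arcosh(1+2m).
\]
The right-hand side is strictly concave in $m$, and equals $V_0$ at $m=0$ and at $m=1/2$. So it is at least $V_0+c\min\{m,\frac12-m\}$. For $m\ge1/2$, \eqref{eq:Glow} gives $V\ge V_0+c\min\{1,m-\frac12\}$. Thus $e=V(x)-V_0$ is nonnegative. It remains to show that $\dist(x,E)=O(e)$ when $e$ is small. In that case either $m=O(e)$ or $m=\frac12+O(e)$.

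If $m=O(e)$, then $\re x=\bs1+O(e)$. By \eqref{eq:flow}, $\alpha g(f)\ge V_0-O(e)$, so $G=O(e)$. Hence $\im x=O(e)$ by \eqref{eq:g}.

If $m=\frac12+O(e)$, then $G\ge V_0-O(e)$ by \eqref{eq:Glow}. So $g(f)\le V_0+O(e)$, and the left-hand side of \eqref{eq:flow} is at most $3+O(e)$. This forces $m-a_\pm=O(e)$, which means that $\re x=z^{jl}+O(e)$ for some $j\neq l$. Now $g(x_j)\ge V_0-O(e)$ and $G\le V_0+e$. For $k\ne j$ we obtain $g(x_k)=O(e)$, and therefore $\im x_k=O(e)$. The same holds for $\im x_j$, since $\sum_k\im x_k=0$.
\end{proof}

Fix $\eta>0$. Choose a real polynomial $F(z)=\sum F_mz^m$ such that
\begin{equation}\label{eq:F}
F(\pm1)=F(\pm\ii)=0,\qquad F(2-\sqrt3)=1,\qquad\max_{|z|=1}|F(z)|\le1+\eta/2 .
\end{equation}
To see that $F$ exists, consider $(1-z^4)/(1-tz^4)$ with $0<t<1$. Its modulus on the unit circle is at most $2/(1+t)$, and its value at $2-\sqrt3$ tends to $1$ as $t\to1$. Take $t$ close to $1$, truncate the geometric series for $1/(1-tz^4)$ sufficiently far out, and normalize.

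Let $n=r+1$ be large and put $\delta=n^{-2/3}$. In the rest of this subsection, $c>0$ and the constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ and $F$. The symbol $o(1)$ refers to $n\to\infty$ and is uniform in $x$. Define
\[
\mathcal T_{jl}=\{x\in\mathbb C^d:|x_k-z^{jl}_k|<3\delta\text{ for all }k\ne j\},\qquad G_j=\sum_{k\ne j}g(x_k).
\]
In the tube $\mathcal T_{jl}$ the coordinate $x_j$ is unrestricted.

\begin{lemma}\label{lem:local}
For large $n$ there is a holomorphic function $R_{jl}$ on $\mathcal T_{jl}$ that equals $1$ on $Z\cap\mathcal T_{jl}$ and satisfies
\begin{align}
|R_{jl}|&\lesssim e^{n(V-V_0)-nG_j/2}&&\text{on }\mathcal T_{jl},\label{eq:R1}\\
|R_{jl}|&\le2e^{-nV_0}\big(|F(e^{\ii\theta_j})|+o(1)\big)&&\text{on }K\cap\mathcal T_{jl},\text{ where }x_j=\cos\theta_j.\label{eq:R2}
\end{align}
\end{lemma}

\begin{proof}
By symmetry we take $(j,l)=(1,2)$. Let $a=\lfloor n/3\rfloor$ and $b=n-a>\deg F$, and let $U_m$ be the Chebyshev polynomial of the second kind. Set $P_1=\sum F_mT_{b-m}$ and $P_2=\sum F_mU_{b-m-1}$. Then
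\begin{equation}\label{eq:P12}
P_1(\cos\theta)+\ii\sin\theta\,P_2(\cos\theta)=e^{\ii b\theta}F(e^{-\ii\theta}).
\end{equation}
Because $F(\pm1)=0$, both $P_1$ and $P_2$ are bounded on $[-1,1]$ independently of $n$. Define
\[
P(x)=T_a(f)P_1(x_1)+(f^2-1)U_{a-1}(f)P_2(x_1),\qquad f=f(x).
\]
Similar combinations of $T_m$ and $U_m$ occur in the extremal polynomials of Newman and Xu \cite{NX}.

We have $V\ge\alpha'g(f)+(1-\alpha')G$ for every $\alpha'\in[0,\alpha]$, in particular for $\alpha'=a/n$ and $\alpha'=(a+1)/n$. Bernstein's lemma then yields
\begin{equation}\label{eq:Pglobal}
|P|\lesssim e^{ag(f)+bg(x_1)}+e^{(a+1)g(f)+(b-1)g(x_1)}\le2e^{nV-(b-1)G_1}.
\end{equation}
On $K\cap\mathcal T_{12}$ we have $f\in[-1,1]$ and $f=x_1+O(\delta)$. The identity $T_a(f)^2+(1-f^2)U_{a-1}(f)^2=1$, the Cauchy--Schwarz inequality and \eqref{eq:P12} give
\begin{equation}\label{eq:Preal}
P^2\le P_1^2+(1-f^2)P_2^2=|F(e^{\ii\theta_1})|^2+(x_1^2-f^2)P_2^2=|F(e^{\ii\theta_1})|^2+O(\delta).
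\end{equation}

For $x\in\mathcal T_{12}$, let $x'=(x_1+\chi(x),x_2,\dots,x_d)\in Z$ and $y=\sum_{k\ge3}(1-x_k)$. Then
\[
x_1'=2-x_2+y,\qquad f':=f(x')=2+2x_2-y/2+O(\delta^2).
\]
For $z$ near $2$ put $J(z)=z-\sqrt{z^2-1}$, so that $|J|=e^{-g}$. We have $2T_m=J^{-m}+J^m$ and $2\sqrt{z^2-1}\,U_{m-1}=J^{-m}-J^m$. Therefore
\[
P(x')=\frac14J(f')^{-a}J(x_1')^{-b}\left[F(J(x_1'))\left(1+\frac{\sqrt{(f')^2-1}}{\sqrt{(x_1')^2-1}}\right)+o(1)\right].
\]
The bracket tends to $2$ by \eqref{eq:F}. Also $g(2+z)=V_0+\re z/\sqrt3+O(|z|^2)$ and $n\delta^2\to0$. The terms linear in $x_2$ cancel up to $o(1)$, because $2a-b=O(1)$. We obtain
\begin{equation}\label{eq:Pproj}
|P(x')|=\Big(\frac12+o(1)\Big)\exp\Big(nV_0+\frac{n\re y}{2\sqrt3}\Big).
\end{equation}

In particular $P(x')\ne0$, and we set $R_{12}(x)=P(x)/P(x')$. By \eqref{eq:g},
\[
-\re y\le\sum_{k\ge3}(\cosh g(x_k)-1)\le o(1)\,G_1\quad\text{on }\mathcal T_{12}.
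\]
So \eqref{eq:Pglobal} and \eqref{eq:Pproj} imply \eqref{eq:R1}. On $K$ we have $y\ge0$, so \eqref{eq:Preal} and \eqref{eq:Pproj} imply \eqref{eq:R2}.
\end{proof}

We need two known facts. Let $\nu$ be the finite measure on $\mathbb C^d$ with Lebesgue density $\prod_k(1+|x_k|^2)^{-2}$.

\begin{lemma}[\cite{Ho,De,HW}]\label{lem:dbar}
{\rm(a)} Let $\varphi$ be continuous and plurisubharmonic on $\mathbb C^d$, and let $\sum_kb_k\,d\bar x_k$ be a smooth $\dbar$-closed form. If the right-hand side below is finite, there is a smooth $\zeta$ with $\dbar\zeta=\sum_kb_k\,d\bar x_k$ and
\[
\int|\zeta|^2e^{-\varphi}\,d\nu\le\int\sum_k(1+|x_k|^2)^2|b_k|^2e^{-\varphi}\,d\nu .
\]
{\rm(b)} If $\zeta$ is smooth on the ball $\mathcal B\subset\mathbb C^d$ with center $x$ and radius $\varrho$, then
\[
|\zeta(x)|\lesssim\varrho^{-d}\|\zeta\|_{L^2(\mathcal B)}+\varrho\sup_{\mathcal B}|\dbar\zeta| .
\]
\end{lemma}

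Part (a) is the H\"ormander--Demailly estimate for the weight $\varphi+2\sum_k\log(1+|x_k|^2)$, whose complex Hessian dominates $\diag(2(1+|x_k|^2)^{-2})$. Part (b) is the interior estimate of H\"ormander and Wermer.

\begin{theorem}\label{thm:upper}
Let $d\ge2$ and $\eta>0$. For every sufficiently large $r$ there is $q\in\mathbb Q_r$ such that
\[
\|1-\chi q\|_K\le\frac{1+\eta}{T_{r+1}(2)},\qquad\text{and}\qquad0<\chi q<2\ \text{ on }[-1,1]^d\setminus\{\bs1\}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a local solution at $\bs1$.} The function $g(f)$ is Lipschitz near $\bs 1$, and $\alpha g(f(\bs 1))=V_0$. So for some constant $c_1>0$ we have $V-V_0\ge(1-\alpha)G-c_1\|x-\bs1\|_1$ near $\bs 1$. By \eqref{eq:g},
\[
\re\chi\ge\|x-\bs1\|_1-2\sum_k(\cosh g(x_k)-1),
\]
and the last sum is $O(G^2)$ near $\bs1$. Hence there is a fixed ball $\mathcal T_0$ about $\bs1$, of radius less than $1/2$, on which $R_0=e^{-(c_1+1)n\chi}$ satisfies
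\begin{equation}\label{eq:R0}
|R_0|\le e^{n(V-V_0)-n\|x-\bs1\|_1}.
\end{equation}
Clearly $R_0=1$ on $Z$.

\emph{Step 2: joining the local solutions.} Fix a smooth $\kappa_0$ with values in $[0,1]$, compactly supported in $\mathcal T_0$ and equal to $1$ near $\bs1$. Fix $\vartheta\in C_c^\infty((-2,2))$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-1,1]$. Let $L=6d+11$, and set
\[
\psi(s+\ii t)=\vartheta(t)\sum_{m=0}^L\vartheta^{(m)}(s)\frac{(\ii t)^m}{m!},\qquad
\kappa_{jl}(x)=\prod_{k\ne j}\psi\Big(\frac{x_k-z_k^{jl}}\delta\Big),\qquad\beta=\vartheta(n^2|\chi|).
\]
The function $\kappa_{jl}$ is uniformly bounded, is supported in $\mathcal T_{jl}$, and does not depend on $x_j$. At real points it takes values in $[0,1]$. Since $|\dbar\psi(z)|\lesssim|\im z|^L$, \eqref{eq:g} gives
\begin{equation}\label{eq:kappa}
|\dbar\kappa_{jl}|\lesssim\delta^{-1}\min\{1,(G_j/\delta)^L\}.
\end{equation}

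Let $\iota$ run over $0$ and all pairs $jl$, and put $\kappa=\sum_\iota\kappa_\iota$. Within distance $\delta$ of any point of $E$, one $\kappa_\iota$ is identically $1$ and the others vanish. Define
\[
Q=\sum_\iota\kappa_\iota\frac{1-R_\iota}\chi+(1-\kappa)\frac{1-\beta}\chi .
\]
Each $(1-R_\iota)/\chi$ is holomorphic on $\mathcal T_\iota$, so $Q$ is smooth on $\mathbb C^d$. Moreover,
\begin{equation}\label{eq:Q}
1-\chi Q=\sum_\iota\kappa_\iota R_\iota+(1-\kappa)\beta,\qquad
\dbar Q=\sum_\iota\frac{\beta-R_\iota}\chi\,\dbar\kappa_\iota-(1-\kappa)\frac{\dbar\beta}\chi .
\end{equation}

\emph{Step 3: $Q$ is almost holomorphic.} Put $w=e^{r(V-V_0)}$. We claim that on $\mathbb C^d$
\begin{equation}\label{eq:dbarQ}
(1+|x_k|^2)\,|\partial Q/\partial\bar x_k|\lesssim n^{-2d-1}w,\qquad k=1,\dots,d.
\end{equation}
First note that
\begin{equation}\label{eq:gap}
V-V_0\ge c\delta\qquad\text{whenever }|\chi|\le2n^{-2}\text{ and }\dist(x,E)\ge\delta .
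\end{equation}
For large $|x|$ this follows from the growth of $V$. For bounded $x$ it follows from Lemma \ref{lem:weight}, because moving $x$ onto $Z$ by a distance $O(n^{-2})$ changes $V$ by $O(1/n)=o(\delta)$.

The last term of $\dbar Q$ in \eqref{eq:Q} is $O(n^4)$, and it is supported in the set described in \eqref{eq:gap}. On that set, $1+|x_k|^2\lesssim e^{2(V-V_0)}\le we^{-(r-2)c\delta}$. Since $n\delta=n^{1/3}$, this term satisfies \eqref{eq:dbarQ}.

The support of each $\dbar\kappa_\iota$ has distance at least $\delta$ from $E$. On the support of $\dbar\kappa_0$ we have $|(\beta-R_0)/\chi|\lesssim n^2we^{-cn\delta}$. For $|\chi|\ge n^{-2}$ this follows from \eqref{eq:R0} and \eqref{eq:gap}. For $|\chi|<n^{-2}$ it follows from $|(1-R_0)/\chi|\lesssim n$ and \eqref{eq:gap}. The support is bounded, so this term also satisfies \eqref{eq:dbarQ}.

On the support of $\dbar\kappa_{jl}$ we have
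\begin{equation}\label{eq:tube}
\Big|\frac{\beta-R_{jl}}\chi\Big|\lesssim n^2w\big(e^{-nG_j/2}+e^{-cn\delta}\big).
\end{equation}
For $|\chi|\ge n^{-2}$ this follows from \eqref{eq:R1} and \eqref{eq:gap}, since $n=r+1$ and $e^V\lesssim1+|\chi|\le2n^2|\chi|$ in the tube. For $|\chi|<n^{-2}$, fix all coordinates except $x_j$. On the resulting disc $\beta=1$, so the quotient is holomorphic. Also $G_j$ is constant there, and $w$ varies by a bounded factor. The maximum principle extends \eqref{eq:tube} from the boundary circle to the disc.

Now multiply \eqref{eq:tube} by \eqref{eq:kappa}, and use $G_j^Le^{-nG_j/2}\lesssim n^{-L}$. The product is
\[
\lesssim n^2\delta^{-1}(n\delta)^{-L}w=n^{(8-L)/3}w=n^{-2d-1}w .
\]
The form $\dbar\kappa_{jl}$ has no $d\bar x_j$ component, and $x_k$ is bounded in the tube for $k\ne j$. This proves \eqref{eq:dbarQ}.

\emph{Step 4: correction to a polynomial.} Apply Lemma \ref{lem:dbar}(a) with $\varphi=2r(V-V_0)$. By \eqref{eq:dbarQ} we obtain $\zeta$ with
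\[
\dbar\zeta=\dbar Q,\qquad\int|\zeta|^2w^{-2}d\nu\lesssim n^{-4d-2}.
\]
Then $\hat q=Q-\zeta$ is entire. For fixed $n$ the function $Q/w$ is bounded. Indeed, $w$ is bounded below, each tube is bounded where $|\chi|\le1$, and $|R_{jl}/\chi|\lesssim w$ where $|\chi|\ge1$. Therefore
\[
\int|\hat q|^2\prod_k(1+|x_k|^2)^{-r}\,d\nu<\infty .
\]
Integrate first over the arguments of the $x_k$. Parseval's identity shows that each monomial occurring in $\hat q$ satisfies the same condition. Hence $\hat q$ is a polynomial of degree at most $r$ in each variable.

For $x\in[-1,1]^d$, apply Lemma \ref{lem:dbar}(b) with $\varrho=n^{-2}$. On this ball $w$ varies by a bounded factor, so $|\zeta(x)|\lesssim w(x)/n$. Let $q\in\mathbb Q_r$ be obtained from $\hat q$ by taking the real parts of the coefficients. By \eqref{eq:Vreal},
\begin{equation}\label{eq:close}
|q-\re Q|\lesssim n^{-1}e^{-nV_0}\ \text{ on }K,\qquad|q-\re Q|\lesssim n^{-1}\ \text{ on }[-1,1]^d .
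\end{equation}

\emph{Step 5: high frequencies.} On $K$ we have $\beta=\kappa_0=0$, so $1-\chi Q=\sum\kappa_{jl}R_{jl}$. If $x\in K$ lies in at most one tube, \eqref{eq:R2} and \eqref{eq:F} give
\[
|1-\chi Q|\le2e^{-nV_0}(1+\eta/2+o(1)).
\]
Distinct tubes with the same first index are disjoint. So if $x$ lies in $\mathcal T_{jl}$ and in some other tube, then $x_j$ is within $3\delta$ of $0$ or $1$. In that case $F(e^{\ii\theta_j})=o(1)$ by \eqref{eq:F}. This applies to every tube containing $x$, so the same bound holds. Since $T_n(2)=\cosh(nV_0)$, the first assertion follows from \eqref{eq:close}.

\emph{Step 6: all frequencies.} On $[-1,1]^d$ we have $\chi=\|x-\bs 1\|_1$, and so $(1-\kappa)\beta=0$. At points of the cube that lie in a tube, $\kappa_0=0$ and $f\le1+O(\delta)$. There $V=o(1)$, and $\chi Q=1+o(1)$ by \eqref{eq:R1}. At the other points of the cube, $\chi Q=1-\kappa_0R_0\in[1-e^{-\chi},1]$. Thus $\re Q\ge c$ and $\chi\re Q\le1+o(1)$ on the whole cube. The second assertion follows from \eqref{eq:close}.
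\end{proof}

By Theorem \ref{thm:reduction}, the second assertion means that these smoothers have $\rho(\widetilde{\mathcal S}(\bs\theta))<1$ at every nonzero frequency, including the low ones.

\subsection{Optimal smoothing factors}

We can now state the main theorem. Its last part shows that, for fixed Lam\'e constants, componentwise or coupled positive definite stencils do not improve the exponential rate of exact BSR.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\lambda,\epsilon>0$. For BSR applied to \eqref{eq:system}, the following hold.
\begin{enumerate}
\item For common box stencils, $\mu_\Box(d,r)\ge1/T_{r+1}(2)$ for all $r\geq0$, and
\[
\lim_{r\to\infty}T_{r+1}(2)\,\mu_\Box(d,r)=1 .
\]
Moreover, $\mu_\Box(d,1)=(\Lambda_d-1)/(\Lambda_d+1)$. In particular, $\mu_\Box(3,1)\approx0.1970$.
\item For common diamond stencils, $\mu_\Diamond(d,r)=1/T_{r+1}\big(\frac{2d+1}{2d-1}\big)$ for all $r\geq0$.
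\item The optima $\mu_\Box(d,r)$ and $\mu_\Diamond(d,r)$ are independent of $\lambda$, $\epsilon$ and $h$. Both exact and Schur-free BSR attain them, with $\omega=1$ and with stencils independent of $\lambda$ and $\epsilon$.
\item For $d=2$, C-BSR satisfies
\[
\min_\omega\mu_{\rm loc}=\frac7{47}\approx0.1489<\mu_\Box(2,1),
\]
and the only minimizer is $\omega=54/47$.
\item Let $D^{-1}$ be any real block stencil whose symbol is Hermitian positive definite on $T^{\rm H}$, and whose diagonal blocks are box stencils of radius $r$. Then for every $\omega$, exact BSR has
\[
\mu_{\rm loc}\ge\frac1{1+2(1+\gamma)T_{r+1}(2)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Parts 1--3 follow from \eqref{eq:minimax}, Lemmas \ref{lem:lines} and \ref{lem:compact}, and Theorems \ref{thm:reduction} and \ref{thm:upper}.

For part 4, Lemma \ref{lem:CBSR} gives $\mu_{\rm loc}=\max\{|1-\omega|,|1-\frac{20}{27}\omega|\}$. This is minimized only at $\omega=54/47$, with value $7/47$.

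For part 5 we may assume $\mu=\mu_{\rm loc}<1$. All eigenvalues $\sigma$ in Lemma \ref{lem:pencil}, including $\sigma=1$, satisfy $|1-\omega\sigma|\le\mu$. Hence $|\sigma^{-1}-1|\le2\mu/(1-\mu)$. Since $\|I+\gamma\bs s\bs s^T\|_2=1+\gamma$, it follows that
\[
\|N-I\|_2\le e:=\frac{2(1+\gamma)\mu}{1-\mu}\qquad\text{on }T^{\rm H}.
\]
The claim is equivalent to $e\ge1/T_{r+1}(2)$, so we may assume $e<1$. Let $M$ be the first diagonal block of $D^{-1}$. Then $\widetilde M\widetilde A=(N^{-1})_{11}$ lies in $[\frac1{1+e},\frac1{1-e}]$, and so $|1-(1-e^2)\widetilde M\widetilde A|\le e$ on $T^{\rm H}$. Therefore $e\ge\mu_\Box(d,r)\ge1/T_{r+1}(2)$.
\end{proof}

\section{LFA predictions}\label{sec:values}

Table \ref{tab:values} compares the stencils of radius one. Its entries are evaluations of proved formulas, and we report no multigrid experiments. By Theorem \ref{thm:reduction}, every row except C-BSR also holds for the Schur-free scheme.

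\begin{table}[ht]
\centering
\caption{Smoothing factors of exact BSR with stencils of radius one, for all $\lambda,\epsilon>0$.}\label{tab:values}
\medskip
\begin{tabular}{clcc}
\hline
$d$&stencil&points&$\mu_{\rm loc}$\\ \hline
2&mass \cite{HL}&9&0.3333\\
2&Vanka \cite{HL}&9&0.2800\\
2&best common stencil, from \cite{HLW}&9&0.1595\\
2&C-BSR, see \eqref{eq:MuMv}&9&0.1489\\ \hline
3&best common stencil, from \cite{HLW}&7&0.3425\\
3&best common stencil, Lemma \ref{lem:compact}&27&0.1970\\ \hline
\end{tabular}
\end{table}

For wide stencils the relevant quantity is the reduction per unit of radius, $\lim_{r\to\infty}\mu^{1/r}$. For diamond stencils it is $(\sqrt{2d}-1)/(\sqrt{2d}+1)$. This equals $1/3$ for $d=2$, is about $0.420$ for $d=3$, and tends to $1$ as $d$ grows. Applying $k$ Chebyshev-accelerated sweeps of the best $3^d$-point stencil produces a box stencil of radius $2k-1$ with factor $1/T_k(1/\mu_\Box(d,1))$. The resulting reduction is about $0.283$ for $d=2$ and $0.315$ for $d=3$. Optimal box stencils give $2-\sqrt3\approx0.268$ in every dimension. These comparisons are at equal radius, not at equal arithmetic work.

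\section{Conclusions}\label{sec:concl}

We have studied how small the LFA smoothing factor of Braess-Sarazin relaxation can be for the MAC discretization of linear elasticity. For a common stencil, we found the optimum exactly for diamonds of any radius and for boxes of radius one, and asymptotically, with the sharp constant, for large boxes. These optima do not depend on the Lam\'e constants and need no Schur complement solve. In two dimensions, exact BSR with one nine-point stencil per component reaches $7/47$.

Several questions remain open. Our proof gives no closed form for the large box stencils, and it does not decide whether $\mu_\Box(d,r)$ equals $1/T_{r+1}(2)$ for all large $r$. We do not claim that \eqref{eq:MuMv} is the best componentwise pair. The convergence of a complete multigrid cycle also depends on grid transfers and boundary conditions, which a smoothing analysis does not cover.

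\end{document}
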